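\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\optr}{\textsc{Opt}_{\textsc{Rec}}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\A}{\mathcal{A}}

\title{Competitive Recourse with Small Update Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic algorithm has \emph{competitive recourse} if, on every update sequence, it changes its solution not much more than an offline algorithm must. Bhattacharya, Buchbinder, Levin and Saranurak obtained such algorithms by chasing positive bodies, and asked whether small update time is possible as well. We show that it is for fully dynamic matching, minimum spanning tree and set cover. Our time bounds are amortized, our randomized bounds assume an oblivious adversary, and each update comes with a target objective value.

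The main result is a black-box reduction. For \emph{every} problem of finding a largest set in a downward-closed family, any deterministic algorithm for insertions and deletions of elements can be made $O_\eps(\log m)$-competitive, where $m$ bounds the number of elements present. The price is a factor $1-\eps$ in quality and $O_\eps(\log m)$ in update time. For polynomially bounded costs, we also maintain a $(1+\eps)$-approximate minimum spanning tree with polylogarithmic competitive recourse and update time. For set cover with frequency $f$, we match or improve the guarantees of Bhattacharya et al.\ in $\tilde O(f)$ update time. If targets are not supplied, the only further loss comes from estimating the optimum. In contrast, under the Orthogonal Vectors conjecture, general positive bodies cannot be chased both quickly and competitively.
\end{abstract}

\section{Introduction}

We consider dynamic problems in which each step $t=1,\dots,T$ brings one update to the instance, together with an achievable \emph{target} for the objective value. The algorithm maintains a solution $S^t$ that approximately meets the target, and its \emph{recourse} is $\sum_t|S^t\oplus S^{t-1}|$. It is \emph{$\rho$-competitive} if its expected recourse is at most $\rho\cdot\optr$, where $\optr$ is the least recourse of an offline algorithm that meets all the targets. The basic example is the target $\beta\cdot\opt^t$, where $\opt^t$ is the current optimum.

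Bhattacharya, Buchbinder, Levin and Saranurak \cite{BBLS23} gave a general route to such guarantees. They follow a sequence of packing-covering polytopes by repeatedly projecting onto violated constraints, and then round the fractional point. This gives no useful bound on update time, since one projection can move every variable and break any number of other constraints. They left open whether competitive recourse and small update time can be had together. A fast algorithm makes few changes \emph{per update}, but this says little on a sequence where one solution stays good through many updates.

We answer the question positively for matching, minimum spanning tree and set cover. We also show that the answer cannot come from speeding up the general chasing theorem, unless the Orthogonal Vectors conjecture fails.

\subsection{Our Results}

All update times are amortized, and all expectations are for a sequence of updates and targets fixed in advance. The offline algorithm may be fractional; Section~\ref{sec:pre} has the definitions.

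\paragraph{Packing Problems.} A \emph{packing problem} is any family of \emph{feasible} sets that is closed under taking subsets. Elements are inserted and deleted, at most $m\ge2$ are present at once, and $\mu(E)$ is the size of a largest feasible subset of $E$. Examples include matching in graphs and hypergraphs, matroid intersection, and independent set under vertex updates.

\begin{theorem}\label{thm:pack}
Let $\A$ be a deterministic fully dynamic algorithm for a packing problem, which explicitly maintains a feasible subset of the present elements $E^t$ of size at least $\alpha\mu(E^t)$, with update time $\tau\ge1$. For every $\eps\in(0,1/2]$ there is a randomized algorithm that, given integer targets $0\le V^t\le\mu(E^t)$, always maintains a feasible subset of $E^t$ of size at least $(1-\eps)\alpha V^t$. It is $O(\eps^{-3}\log(m/\eps))$-competitive and has update time $O(\tau\eps^{-3}\log(m/\eps))$.
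\end{theorem}

No linear program or rounding scheme is needed. The proof also allows a randomized $\A$ that works against an adaptive adversary. For constant $\eps$ the competitive ratio is optimal. Indeed, suppose that only singletons are feasible, the target is $1$, and all but one of $m$ elements are deleted in random order. Then $\optr=1$, while every online algorithm pays $\Omega(\log m)$.

\paragraph{Spanning Trees and Set Cover.} These problems are weighted and their constraints must hold exactly, so they need different algorithms.

\begin{theorem}\label{thm:mst}
Consider a simple $n$-vertex graph under edge insertions and deletions, with costs in $[1,W]$, $W\ge2$. For every $\eps\in(0,1/2]$ there is a randomized algorithm that, whenever it is given a budget $B^t$ at least the cost of a minimum spanning tree, holds a spanning tree of cost at most $(1+\eps)B^t$. It is $O(\eps^{-2}\log n\log(n/\eps)\log W)$-competitive and has update time $O(\eps^{-2}\log^4n\log(n/\eps)\log W)$.
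\end{theorem}

In set cover there are $m$ sets with costs in $[1,C]$. Elements are inserted and deleted, at most $n$ are present at once, and each lies in at most $f\ge2$ sets. Here $\tilde O$ hides factors polylogarithmic in $nmC$.

\begin{theorem}\label{thm:sc}
Suppose that each update comes with a budget $B^t\in[1,mC]$ that is at least the fractional optimum.
\begin{enumerate}
\item A deterministic algorithm maintains a set cover of cost at most $44fB^t$, with recourse at most $8f\cdot\optr$ and update time $\tilde O(f)$.
\item For every constant $\gamma$, a randomized algorithm maintains a set cover of expected cost $O(\log n)B^t$, with expected recourse $O(\log n\log f)\cdot\optr+T/n^\gamma$ and expected update time $\tilde O(f)$.
\end{enumerate}
\end{theorem}

The competitive ratio in part 1 is optimal up to a constant. Take $f$ sets of unit cost, and keep inserting an element that lies exactly in the sets the algorithm has never used. The algorithm eventually uses all $f$ sets, while one set covers everything.

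\begin{table}[h]
\centering\small
\begin{tabular}{lccccc}
\toprule
&\multicolumn{2}{c}{\cite{BBLS23}}&\multicolumn{3}{c}{This paper}\\
Problem&Approx.&Recourse&Approx.&Recourse&Update time\\
\midrule
Matching&$1+\eps$&$O(\log^2n)$&$1+\eps$&$O(\log n)$&$O(\sqrt m\log n)$\\
&&&$2+\eps$&$O(\log n)$&$\poly\log n$\\
Spanning tree&$2+\eps$&$O(\log^2n)$&$1+\eps$&$O(\log^3n)$&$O(\log^6n)$\\
Set cover (det.)&$O(f)$&$O(f\log f)$&$O(f)$&$O(f)$&$\tilde O(f)$\\
Set cover (rand.)&$O(\log n)$&$O(\log n\log f)$&$O(\log n)$&$O(\log n\log f)$&$\tilde O(f)$\\
\bottomrule
\end{tabular}
\caption{Approximation relative to a supplied target, and competitive recourse, for constant $\eps$ and polynomially bounded costs. The matching rows apply Theorem~\ref{thm:pack} to \cite{GP13} and \cite{BHN16} and hold in general graphs, whereas \cite{BBLS23} treats bipartite graphs. The randomized bounds of \cite{BBLS23} and our last row have an additive term $T/\poly(n)$.}
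\end{table}

When targets are not supplied, a fast algorithm has to estimate $\opt^t$ itself. This is free for spanning trees and for near-maximum matchings, but costs an extra factor in the other cases.

\begin{corollary}\label{cor:beta}
The following hold without supplied targets, with the recourse bounds of Theorems~\ref{thm:pack}--\ref{thm:sc}.
\begin{enumerate}
\item Against offline integral matchings of size at least $\beta\opt^t$, where $0<\beta\le1$, one can maintain size $(1-\eps)\beta\opt^t$ in time $O(\sqrt m\,\eps^{-5}\log(n/\eps))$, or size $(1/4-\eps)\beta\opt^t$ in time $\poly(\eps^{-1}\log n)$.
\item Against offline spanning trees of cost at most $\beta\opt^t$, where $\beta\ge1$, one can maintain cost $(1+\eps)\beta\opt^t$ in the time of Theorem~\ref{thm:mst}.
\item Let $\opt^t$ be the fractional optimum of a set cover instance that is nonempty for $t\ge1$, and let $\beta\ge1$ and $\delta\in[1/\log n,1]$. Against offline covers of cost at most $\beta\opt^t$, the two algorithms maintain cost $O(f/\delta)\beta\opt^t$ and expected cost $O(\delta^{-1}\log n)\beta\opt^t$, respectively, in (expected) time $\tilde O(fn^\delta)$.
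\end{enumerate}
\end{corollary}

\paragraph{Limits.} In positive body chasing one maintains a point in $\{x\ge0\mid C^tx\ge1,\ P^tx\le1\}$, where the matrices are nonnegative, and pays its $\ell_1$ movement. In this generality competitiveness is expensive.

\begin{theorem}\label{thm:lb}
Consider positive bodies with $N$ nonzero coefficients, where an update changes one coefficient and packing constraints may be violated by a factor of $2$. Under the Orthogonal Vectors conjecture, for every $\delta>0$, no randomized $\rho$-competitive algorithm has update time $\tau$ and preprocessing time $N\tau$ with $\rho\tau\le N^{1-\delta}$. This holds even on inputs where a feasible point can be maintained in constant time per update.
\end{theorem}

The fourth application in \cite{BBLS23} is load balancing on unrelated machines. At the approximation ratios obtained there, even offline algorithms need more than polylogarithmically many reassignments per update \cite{KLS23}. So an explicit assignment cannot be maintained in polylogarithmic time.

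\subsection{Connections to Previous Work}

\paragraph{Competitive Recourse.} The approach of \cite{BBLS23} has been extended to clustering \cite{BLY25} and to submodular objectives \cite{BNW25}. The latter paper also uses supplied targets. Feldman, Kehne, Levin and Sarkar \cite{FKLS26} treat submodular objectives under further constraints, including non-bipartite matching. As far as we know, none of these works gives sublinear update time. Earlier, Gupta, Talwar and Wieder \cite{GTW14} maintained matroid bases competitively, without a cost bound at each step. The edge orientation algorithm of Brodal and Fagerberg \cite{BF99} is both fast and competitive, up to a term linear in the number of updates.

\paragraph{Small Update Time.} Fast algorithms without competitive guarantees are known for matching \cite{GP13,BHN16}, minimum spanning tree \cite{HLT01} and set cover \cite{BHI15,GKKP17,AAGPS19,BHN19}. Conditional lower bounds for dynamic covering problems appear in \cite{AAGPS19,BKS23}. Theorem~\ref{thm:lb} adapts that style of reduction to instances where feasibility is trivial.

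\subsection{Techniques and Overview}

For packing problems (Section~\ref{sec:pack}), we use the black box to build a pool of solutions that overlap little, and output a random one. Overlaps are limited by capacities that double when they obstruct the construction. This idea comes from congestion balancing for decremental matching \cite{BPS20} (see also \cite{CST25}), and our phases resemble those of marking algorithms \cite{FKL91}. We make the total size of the pool proportional to the number of deletions seen in the phase, so that those deletions pay for building it.

For spanning trees (Section~\ref{sec:mst}), the algorithm runs a clock that ticks only when it misses its budget. A tick certifies that the offline solution holds many edges that are young by this clock, so there are few ticks. We prefer old edges and order edges of similar age randomly. The analysis uses the logarithmic method \cite{BS80} and backwards analysis \cite{Sei93}. As in \cite{BBLS23}, the output is an optimal tree of a slowly changing subgraph.

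For set cover (Section~\ref{sec:sc}), the deterministic algorithm uses a primal-dual hierarchy in the style of \cite{BHI15}. A set may act in the hierarchy only after it has earned a unit of credit, and sets are evicted as in file caching \cite{You02}. The randomized algorithm keeps multiplicative weights, as in \cite{BBLS23}, but does not update them until they are feasible. It buys a temporary greedy patch and makes one update, whose progress pays for the patch. A related tradeoff between learning and covering appears in \cite{GKL21}.

\section{Preliminaries}\label{sec:pre}

\textbf{Notation and Model.} We write $z(A)=\sum_{e\in A}z_e$. Instances and solutions start empty, so recourse is at most twice the number of \emph{additions} to the solution. We allow preprocessing time nearly linear in the number of vertices or sets. Arithmetic on reals, including exponentials, logarithms and uniform sampling, takes constant time.

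\textbf{The Benchmark.} Fix an optimal offline sequence $z^0=0,z^1,\dots,z^T$ with entries in $[0,1]$, so that $\optr=\sum_t\|z^t-z^{t-1}\|_1$. It satisfies the following constraints.
\begin{itemize}
\item For a packing problem, $z^t$ is a convex combination of feasible subsets of $E^t$, and $\|z^t\|_1\ge V^t$.
\item For spanning trees, $z^t$ is supported on present edges. At steps with a budget, it is a convex combination of spanning trees and $\langle c,z^t\rangle\le B^t$. Steps may come without a budget, for instance while the graph is disconnected.
\item For set cover, $z^t$ is a fractional cover and $\langle c,z^t\rangle\le B^t$.
\end{itemize}

\section{Dynamic Packing Problems}\label{sec:pack}

We prove Theorem~\ref{thm:pack} with $1-4\eps$ in place of $1-\eps$, for $\eps\le1/8$. Rescaling $\eps$ gives the statement.

\subsection{The Algorithm}

\textbf{Phases.} If no phase is running and $V^t\ge1$, a phase starts with $V_0=V^t$. Outside phases the output is empty. Within a phase:
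\begin{itemize}
\item $V$ is the largest target seen in the phase;
\item $E'$ is the set of elements that have been present throughout the phase;
\item $D\le m$ is the number of elements that have left $E'$;
\item each $e\in E'$ has a \emph{capacity} $c_e$, initially $1$.
\end{itemize}
We run one copy of $\A$ on $E'$. Thus insertions reach $\A$ only when the next phase starts.

\textbf{Attempts.} An \emph{attempt} sets
\[
k=\lceil(1-2\eps)\alpha V\rceil,\qquad r=\left\lceil\frac{8(D+1)}{\eps k}\right\rceil,
\]
and tries to build a \emph{pool} of $r$ feasible sets of size $k$, called \emph{members}. Each member consists of any $k$ elements of the current solution of $\A$. Once an element $e$ lies in $c_e$ members of this attempt, it is \emph{saturated} and we delete it from $\A$. If a member is needed and $\A$ holds a solution of size less than $k$, the attempt \emph{fails} and we double the capacity of every saturated element. After either outcome we reinsert the saturated elements into $\A$.

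\textbf{The output.} A member is \emph{worn} once the adversary has deleted more than $\eps k$ of its elements. We order the pool uniformly at random and output the surviving elements of the first member that is not worn. The pool \emph{expires} when at least $r/2$ members are worn, or when $V$ exceeds $1+\eps$ times its value at the attempt. Whenever the phase has no unexpired pool, we make attempts until one succeeds.

\textbf{Ending a phase.} A phase is \emph{interrupted} as soon as a target exceeds $2V_0$. Otherwise it is \emph{complete} when it has made $K$ attempts and needs another, where $K$ is a sufficiently large multiple of $\eps^{-2}\log(m/\eps)$. In both cases the next phase starts in the same step, provided that $V^t\ge1$.

\subsection{Analysis}

\begin{lemma}\label{lem:complete}
When a phase completes, $\mu(E')<(1-\eps)V$.
\end{lemma}

We first derive the theorem from the lemma.

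\begin{proof}[Proof of Theorem~\ref{thm:pack}]
The output has size at least $(1-\eps)(1-2\eps)\alpha V/(1+\eps)\ge(1-4\eps)\alpha V^t$.

Consider a complete phase from step $t_0$ to step $t_1$, and let $s\in[t_0,t_1]$ have $V^s=V$. By Lemma~\ref{lem:complete}, $z^s(E')<(1-\eps)V$. So $z^s$ has mass more than $\eps V_0$ on elements that are absent at some step of $[t_0,t_1]$. Hence the offline movement and the number of updates during $(t_0,t_1]$ both exceed $\eps V_0$. In particular $t_1>t_0$, and at most one phase starts in each step. An interruption more than doubles $V_0$, and the last phase has $V_0\le\min\{\optr,T\}$. Therefore
\begin{equation}\label{eq:sumV}
\sum_{\text{phases}}V_0=O(1/\eps)\cdot\min\{\optr,T\}.
\end{equation}

The pools and their lifetimes do not depend on the random orders. More than half of the members of a pool remain unworn for as long as it is in use. The first such member has expected position at most $2$. So a pool causes at most $2k\le4V_0$ additions in expectation. By \eqref{eq:sumV}, the expected recourse is $O(K/\eps)\cdot\optr$.

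An attempt makes $O(kr)=O((D+1)/\eps+V_0)$ updates to $\A$. The same bound covers tracking wear through incidence lists, switching between members, and resetting capacities when the phase ends. Each update of the adversary is passed to $\A$ at most once. Summing over the at most $K$ attempts of each phase and using \eqref{eq:sumV}, the total time is $O(\tau KT/\eps)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Suppose that at the end of the phase there is a feasible $O\subseteq E'$ with $|O|=\lceil(1-\eps)V\rceil\le V$. We show that fewer than $K$ attempts were made.

\emph{Failed attempts.} At a failure, the solution of $\A$ has size less than $(1-2\eps)\alpha V$. So fewer than $(1-2\eps)V$ elements of $O$ are unsaturated, and more than $\eps V$ of them have their capacity doubled. A saturated element has $c_e\le r=O(m/\eps)$, so each capacity doubles $O(\log(m/\eps))$ times. The number of failures is therefore $F=O(\eps^{-1}\log(m/\eps))$.

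\emph{Successful attempts.} Every pool of the phase has expired. Since $V\le2V_0$, only $O(1/\eps)$ pools expired because $V$ grew. To count the others, keep $c_e-1$ tokens on each element $e$. A failure with parameters $k',r'$ creates at most $k'r'$ tokens. Give each of them value $1/(k'r')$, so that the total value ever created is at most $F$. Any later attempt, with parameters $k,r$, satisfies
\[
k'r'\le 8(D+1)/\eps+k\le2kr,
\]
because $D$ and $k$ never decrease within a phase.

Suppose that a pool with parameters $k,r$ expires through wear, and let $Q$ be the set of elements that left $E'$ during its life. Each $e$ lies in at most $c_e$ members, so $\sum_{e\in Q}c_e>\eps kr/2$. If $|Q|\ge\eps kr/4\ge2(D+1)$, then $D+1$ at least triples, which happens $O(\log m)$ times. Otherwise $Q$ carries away more than $\eps kr/4$ tokens, each of value at least $1/(2kr)$. This happens at most $8F/\eps$ times. In total there were $O(\eps^{-2}\log(m/\eps))$ attempts, which is fewer than $K$.
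\end{proof}

\section{Dynamic Minimum Spanning Tree}\label{sec:mst}

We use the deterministic algorithm of \cite{HLT01}, which maintains a minimum spanning forest under edge insertions and deletions in $O(\log^4n)$ amortized time. Let $\rk(A)$ be the size of a largest forest in an edge set $A$. A reinserted edge counts as a new edge.

\subsection{Forests Driven by a Clock}

Consider a graph $G$ under insertions, deletions and \emph{ticks}. The clock $\kappa$ is the number of ticks so far. The \emph{birth} of an edge is the value of $\kappa$ when it is inserted. Let $G^{<s}$ be the set of present edges with birth less than $s$.

\begin{lemma}\label{lem:forest}
Under a sequence of operations with at most $2^J$ ticks, $J\ge1$, one can maintain a forest $F\subseteq G$ in $O(J\log^4n)$ amortized time per operation, such that:
\begin{enumerate}
\item $|F|$ does not depend on the random choices, and there is always an $s\in\{0,\dots,\kappa\}$ with $|F|\ge\rk(G^{<s})+\kappa-s$;
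\item for a fixed sequence with $\kappa$ ticks, the expected number of additions to $F$ is $O(\kappa J\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mst}]
Let $\theta_i=(1+\eps)^i$ for $0\le i\le L=\lceil\log_{1+\eps}W\rceil$. Let $G_i$ consist of the edges of cost at most $\theta_i$, and let $\hat c_e$ be $c_e$ rounded up to the nearest $\theta_i$. Every convex combination $z$ of spanning trees satisfies
\begin{equation}\label{eq:layers}
\langle\hat c,z\rangle=n-1+\sum_{i<L}(\theta_{i+1}-\theta_i)\bigl(n-1-z(G_i)\bigr).
\end{equation}

\emph{The algorithm.} Apply Lemma~\ref{lem:forest} to each $G_i$, with a common clock, to obtain forests $F_i$. Let $\Gamma$ be the right side of \eqref{eq:layers} with $|F_i|$ in place of $z(G_i)$. After an update with a budget, tick until
\begin{equation}\label{eq:stop}
|F_L|=n-1\qquad\text{and}\qquad\Gamma\le\tfrac{1+\eps}{1-\eps}B^t.
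\end{equation}
The output is the minimum spanning forest $Z$ of $H=\bigcup_iF_i$, with ties broken in a fixed way. Let $2^J$ be the least power of two that is at least $n^2/\eps$. When the clock reaches $2^J$, a new \emph{epoch} begins: we empty the structures, reset the clock, and reinsert all present edges with birth $0$.

When \eqref{eq:stop} holds, $Z$ is a spanning tree and $|Z\cap G_i|=\rk(H\cap G_i)\ge|F_i|$. So its cost is at most $\Gamma\le(1+4\eps)B^t$, which suffices after rescaling $\eps$.

\emph{Counting ticks.} Suppose that we tick at step $t$ while the clock shows $\kappa$. We claim that $z^t(G_i)>|F_i|+\eps$ for some $i$. Otherwise $|F_L|=n-1$. Moreover, since $n-1-|F_i|$ is a nonnegative integer,
\[
(1-\eps)(n-1-|F_i|)\le n-1-z^t(G_i)\qquad\text{for all }i.
\]
Then $(1-\eps)\Gamma\le\langle\hat c,z^t\rangle\le(1+\eps)B^t$, so \eqref{eq:stop} holds and we would not tick.

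For this $i$, take $s$ from part 1 of Lemma~\ref{lem:forest}. Since $z^t(G_i^{<s})\le\rk(G_i^{<s})\le|F_i|-(\kappa-s)$, the mass of $z^t$ on edges with birth in $[s,\kappa]$ exceeds $\kappa-s+\eps\ge\eps(\kappa-s+1)$.

Let $\bar z_e=\max_tz_e^t$ and $R=\sum_e\bar z_e$, so that $R\le\min\{\optr,T\}$. Fix an epoch. Put $\omega_0=n$, and for $b\ge1$ let $\omega_b$ be the sum of $\bar z_e$ over the edges with birth $b$ in this epoch. We have shown that a tick at clock value $\kappa$ yields an $s\le\kappa$ with
\[
\omega_s+\dots+\omega_\kappa\ge\eps(\kappa-s+1).
\]
Apply this to the latest tick, then to the tick at clock value $s-1$, and so on down to $0$. It follows that the epoch has at most $(n+R')/\eps$ ticks, where $R'=\sum_{b\ge1}\omega_b$. A finished epoch has $2^J\ge2n/\eps$ ticks, and hence at most $2R'/\eps$. The values $R'$ of all epochs sum to at most $R$, and $R\ge n-1$ if we ever tick. So there are $O(R/\eps)$ ticks in total.

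\emph{Recourse and time.} Condition \eqref{eq:stop} involves only the sizes $|F_i|$, so the tick schedule does not depend on the random choices. Part 2 of Lemma~\ref{lem:forest} then bounds the expected number of changes to $H$ by $O(LJ\log n\cdot R/\eps)$. Each changes $Z$ by at most two edges. There are $O(T/n^2)$ finished epochs, so restarts cause $O(T)$ reinsertions. Each of the $L+1$ structures therefore receives $O(T/\eps)$ operations. Maintaining $Z$ with \cite{HLT01} costs no more than these structures do, because each change to an $F_i$ can be charged to a tick or to an update of that structure's own spanning forest (see the implementation below). This gives the time bound.
\end{proof}

The proof uses the offline sequence only through $\sum_e\max_tz^t_e$. Twice any point of the cut relaxation dominates a convex combination of spanning trees. So, with doubled budgets, the algorithm also gives cost $(2+\eps)B^t$ against the cut relaxation, which is the benchmark of \cite{BBLS23}.

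\subsection{Proof of Lemma~\ref{lem:forest}}

The binary expansion of $\kappa$ splits the births $0,\dots,\kappa-1$ into at most $J+1$ intervals, called \emph{blocks}, whose lengths are decreasing powers of two. A \emph{boundary} is the start of a block, or $\kappa$ itself. A tick that brings the clock to $\kappa$ creates the block $[\kappa-2^j,\kappa)$, where $2^j$ is the lowest set bit of $\kappa$. This block absorbs all shorter ones, and is itself absorbed $2^j$ ticks later. The blocks created by the first $\kappa$ ticks have total length at most $(J+1)\kappa$.

When a block is created, we give its edges a fresh uniformly random order. We order $G^{<\kappa}$ block by block, oldest first. The forest $F$ consists of the first $k$ edges that the greedy algorithm accepts in this order. The number $k$ starts at $0$ and changes as follows.
\begin{itemize}
\item After a tick, $k\leftarrow\min\{k+1,\rk(G^{<\kappa})\}$.
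\item After a deletion, $k$ is lowered as little as possible to satisfy
\begin{equation}\label{eq:cap}
k\le\rk(G^{<s})+\kappa-s\qquad\text{for every boundary }s.
\end{equation}
\end{itemize}
Ticks preserve \eqref{eq:cap}, because the only new boundary is $\kappa$. Insertions do not affect $G^{<s}$ for $s\le\kappa$. So \eqref{eq:cap} always holds, and the case $s=\kappa$ shows that $|F|=k$.

\emph{Part 1.} The value $k$ depends only on ranks, and not on the orders. Initially $s=0$ is a witness. A witness remains valid if a tick raises $k$ by one, or if a deletion leaves $k$ unchanged. After any other tick or deletion, \eqref{eq:cap} is tight for some boundary, which is then a witness.

\emph{Part 2.} Consider a tick that creates a block of length $2^j$. The order of the older blocks is unchanged, so at most one of their edges joins $F$. By \eqref{eq:cap}, at most $2^j$ edges of the new block lie in $F$. Hence ticks cause $O(\kappa J)$ additions in total.

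A deletion adds at most one edge to $F$, and only if the deleted edge was in $F$. Call such a deletion a \emph{hit}. Fix a block with start $s$ and length $2^j$. Let $e_1,e_2,\dots$ be its random order, and let $d$ be the total decrease of $k$ during its life. For a set $X$ of its edges, follow the quantity
\[
\phi(X)=\min\bigl\{k,\ \rk\bigl(G^{<s}\cup(X\cap G)\bigr)\bigr\}
\]
through the life of the block. It stays in $[k-2^{j+1},k]$ by \eqref{eq:cap}. It rises only at ticks, and by at most one each time. Let $Y(X)$ be the set of edges whose deletion lowers it. Then $|Y(X)|\le d+3\cdot2^j$, and $Y(X)$ is determined by the set $X$.

Suppose that the deletion of $e_i$ is a hit, and let $X=\{e_1,\dots,e_i\}$. Just before the deletion, greedy accepts $e_i$ in position $\rk(G^{<s}\cup(X\cap G))\le k$. The deletion lowers this rank, so $e_i\in Y(X)$. Conditioned on $X$, the edge $e_i$ is uniform in $X$. So this event has probability at most $(d+3\cdot2^j)/i$, and the block suffers $O((d+2^j)\log n)$ hits in expectation. The total decrease of $k$ is at most $\kappa$, and at most $J+1$ blocks exist at once. Summing over blocks gives $O(\kappa J\log n)$ expected hits.

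\emph{Implementation.} We maintain the greedy forest of $G^{<\kappa}$ with \cite{HLT01}, using the keys (start of block, position in block). An edge receives at most $J+1$ keys, since its block only grows. We store the forest edges in a balanced search tree with subtree sizes. This gives each rank in \eqref{eq:cap} in $O(\log n)$ time. Each unit change of $k$, and each change of the forest, alters its first $k$ edges in $O(1)$ places. We report the net change at the end of each operation. \qed

\section{Dynamic Set Cover}\label{sec:sc}

Let $U$ be the set of present elements and $B$ the current budget.

\subsection{The Deterministic Algorithm}

The output is a family $H$. Every set has a level $\ell(S)\ge0$, which is $0$ outside $H$, and we let $Z=\{S\mid\ell(S)>0\}\subseteq H$. An element $u$ has level $\ell(u)=\max_{S\ni u}\ell(S)$ and weight $y_u=w_{\ell(u)}$, where $w_\ell=4mC\cdot2^{-\ell}$. If $\ell(u)>0$, one set attaining the maximum \emph{owns} $u$. Let $o(S)$ be the total weight that $S$ owns. Call $S$ \emph{overloaded} if $y(S)>c_S$. To \emph{stabilize}, apply the following rules to sets \emph{of $H$} until neither applies.
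\begin{itemize}
\item \textbf{Up.} If $S$ is overloaded, raise it one level at a time until it is not. It takes ownership of the elements that rise with it.
\item \textbf{Down.} If $\ell(S)>0$, $y(S)\le c_S/4$ and $o(S)\le c_S/(16f)$, lower $S$ by one level. Examine each element that it owns, and either pass it to another of its sets at the old level, if one exists, or let it fall.
\end{itemize}
Levels never exceed $L=\lceil\log_2(4nmC)\rceil$, since a set at that level cannot be overloaded. After stabilizing, no set of $H$ is overloaded, and
\begin{equation}\label{eq:Z}
c(Z)\le\sum_{S\in Z}\bigl(4y(S)+16f\,o(S)\bigr)\le20f\,y(U).
\end{equation}

Every set also has a \emph{credit} $\chi_S\in[0,1]$, initially $0$. After each update we stabilize and then run two loops.
\begin{enumerate}
\item While $y(U)>2B$: raise the credit of every overloaded set $S$ at rate $y(S)$ until one of them has credit $1$. Add that set to $H$ and stabilize.
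\item While $c(H\setminus Z)>4fB$: lower the credit of every $S\in H\setminus Z$ at rate $c_S$ until one of them has credit $0$. Remove that set from $H$.
\end{enumerate}
A removal changes no level or weight, so it requires no work on elements.

\begin{lemma}\label{lem:levels}
Over $T$ updates, elements rise or are examined $O(LT)$ times.
\end{lemma}

\begin{proof}
Let $N_\uparrow$ count rises by one level and $N_\downarrow$ count examinations. An element falls only when it is examined, so $N_\uparrow\le N_\downarrow+LT$.

Consider a move of $S$ up to level $\ell$ whose next move is downward. Just after the upward move, $y(S)>c_S/2$, because weights at most halve. Before the downward move, $y(S)$ drops to $c_S/4$ or less. In between, all elements of $S$ have weight at most $w_\ell$. So at least $c_S/(4w_\ell)$ rises or deletions of elements of $S$ occur in this period. All downward moves of $S$ before its next upward move together examine at most
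\[
\sum_{\ell'\le\ell}\frac{c_S}{16fw_{\ell'}}\le\frac1{2f}\cdot\frac{c_S}{4w_\ell}
\]
elements. Each rise or deletion is counted for at most $f$ sets. Hence $N_\downarrow\le(N_\uparrow+T)/2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}, part 1]
During the first loop, the current offline cover $z$ satisfies
\begin{equation}\label{eq:over}
\sum_{S\text{ overloaded}}z_S\,y(S)\ \ge\ \sum_Sz_S\,y(S)-\langle c,z\rangle\ \ge\ y(U)-B\ \ge\ y(U)/2.
\end{equation}
In particular an overloaded set exists. Each addition to $H$ makes an element rise, so both loops terminate by Lemma~\ref{lem:levels}. Afterwards $y(U)\le2B<w_0$. So no element has level $0$, and $Z$ is a cover. By \eqref{eq:Z} and the second loop, $c(H)\le44fB$.

For the recourse, use the potential
\[
\Phi=\sum_Sz_S(1-\chi_S)+\frac1{4f}\sum_S\chi_S .
\]
It starts at $0$ and is nonnegative, and offline moves raise it by at most $\optr$ in total. In the first loop, the total credit grows at rate at most $fy(U)$, and by \eqref{eq:over}, $\Phi$ falls at rate at least $y(U)/4$. In the second loop, $\Phi$ changes at rate at most $B-c(H\setminus Z)/(4f)<0$. So at most $4f\cdot\optr$ credit is ever gained. A set gains a full unit before each addition, so the recourse is at most $8f\cdot\optr$.

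For the time, each set keeps $y(S)$, $o(S)$, the elements that it owns, and its elements grouped by level. An insertion, deletion, rise or examination touches at most $f$ sets. Each application of Up makes an element rise, so sets move $O(L^2T)$ times in total. Credits are piecewise linear in the running time of their loop. We store them implicitly, with one priority queue per loop, keyed by the moment at which a credit reaches $1$ or $0$. A key changes only when $y(S)$ changes or $S$ enters or leaves $H$ or $Z$. The total time is $\tilde O(fT)$.
\end{proof}

\subsection{The Randomized Algorithm}

The building block covers most of a given list of elements, in time nearly linear in the length of the list.

\begin{lemma}\label{lem:partial}
Consider a fixed sequence of requests $(X,B)$, revealed online. Suppose that an offline sequence with total movement $R$ covers each list $X$ fractionally at cost at most $B$. One can answer each request with a family of expected cost $O(B)$ that leaves at most $|X|/4$ elements of $X$ uncovered in expectation. The expected total recourse is $O(R\log f)$, and the amortized time per request is $\tilde O(1+f|X|)$.
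\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sc}, part 2]
Round budgets up to powers of two, and let $L$ be a sufficiently large multiple of $\log n$. Run independent copies of Lemma~\ref{lem:partial}, indexed by $i=L,L-1,\dots,-L$. We keep lists $U=X_L\supseteq X_{L-1}\supseteq\dots\supseteq X_{-L-1}$. An inserted element joins all lists, and a deleted one leaves all lists.

Let $B_i$ be the budget of the last request to copy $i$, initially $0$. Copy $i$ is \emph{due} at step $t$ if $i\le0$ or $2^i$ divides $t$. At each step, find the highest copy that is due or has $B_i>B^t$. For that copy and each lower one, in decreasing order, make the request $(X_i,B^t)$ and reset $X_{i-1}$ to the elements that the answer leaves uncovered. The output is the union of the current answers, together with a cheapest set for each element of $X_{-L-1}$. Copy $i$ covers $X_i\setminus X_{i-1}$, so this is a cover.

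The request times are deterministic. Downward induction gives $\mathbb E|X_i|\le2^{i+2}$ at all times for $i\ge0$, since $2^{i+3}/4+2^{i+1}=2^{i+2}$. Consequently $\mathbb E|X_{-L-1}|\le4^{-L}$ after each step. The cheapest sets thus cause expected recourse at most $T/n^\gamma$, and each costs at most $B^t$. After each step, $B_i\le B^t$ for all $i$, so the expected cost is $O(L)B^t$.

The requests to copy $i$ depend only on the random choices of higher copies, and the offline sequence serves all of them. So each copy has expected recourse $O(\log f)\cdot\optr$.

For the time, note that $B_i\ge B_{i'}$ whenever $i\le i'$. Indeed, this holds after each step with a request to copy $i$, and $B_{i'}$ changes only in such steps. So a request to copy $i$ at a step where it is not due at least halves $B_i$. Copy $i\ge0$ therefore receives $O(2^{-i}T\log(2mC))$ requests, each of expected length $O(2^i)$. Every copy $i<0$ receives $T$ requests of expected length $O(1)$. The expected total time is $\tilde O(fT)$.
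\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partial}]
Each set has a score $a_S\ge0$, initially $0$, and a fixed uniformly random threshold $\theta_S\in[0,1]$. Put $g_S=2^{a_S}/f$. We handle a request $(X,B)$ as follows.
\begin{enumerate}
\item \textbf{Decay.} While $\sum_{S:\,a_S>1}c_S2^{\lceil a_S\rceil-1}/f>40B$, lower every positive score $a_S$ at rate $c_S$.
\item \textbf{Sample.} Let $\mathcal R=\{S\mid g_S-2/f>\theta_S\}$. Call $u\in X$ \emph{light} if $\sum_{S\ni u}g_S\le5$. If at most $|X|/8$ elements are light, answer $\mathcal R$ and stop.
\item \textbf{Patch.} For $q=2^{-5},2^{-4},\dots$, run the following trial from scratch. Give each light element weight $16q/|X|$. Scan the sets that contain light elements, and pick $S$ if its light elements not yet covered in this trial weigh at least $1+qc_S/B$. The trial succeeds if at most $|X|/8$ light elements remain uncovered. Answer with $\mathcal R$ and the sets picked in the first successful trial.
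\item \textbf{Learn.} Let $y$ be the weights of the last failed trial, restricted to the light elements that it left uncovered. Raise each $a_S$ by $\delta_S=\min\{1,y(S)\}$.
\end{enumerate}
The scores do not depend on the thresholds. A score rises only when $g_S\le5$, so always $a_S\le A:=1+\log_2(5f)$.

\emph{Trials.} The first trial has total weight at most $1/2$, so it picks nothing and fails. Consider any failed trial, with parameter $q$ and uncovered weights $y$ of total $Y$. Then $Y>2q$, and $y(S)\le1+qc_S/B$ for every $S$. Hence every fractional cover $z$ of $X$ with cost at most $B$ satisfies
\begin{equation}\label{eq:learn}
\sum_Sz_S\min\{1,y(S)\}\ \ge\ \sum_Sz_S\bigl(y(S)-qc_S/B\bigr)\ \ge\ Y-q\ \ge\ Y/2.
\end{equation}
Some such cover has $\|z\|_1\le|X|$: for each element keep one unit of the mass that covers it, and take the coordinatewise maximum. So a failed trial has $q<|X|$, and there are $O(\log(2|X|))$ trials. If $q,Y$ belong to the last failed trial, the patch $\mathcal P$ satisfies $\sum_{S\in\mathcal P}(1+2qc_S/B)\le32q$. Thus
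\begin{equation}\label{eq:patch}
c(\mathcal P)\le16B\qquad\text{and}\qquad|\mathcal P|\le16Y.
\end{equation}

\emph{Cost and coverage.} Only sets with $a_S>1$ can be sampled, so step 1 ensures $\mathbb E\,c(\mathcal R)\le80B$. An element that is not light has $\sum_{S\ni u}(g_S-2/f)>3$, so $\mathcal R$ misses it with probability at most $e^{-3}<1/8$. At most $|X|/8$ light elements are left uncovered, which gives the bound $|X|/4$.

\emph{Recourse.} With $z$ the current offline cover, let
\[
\Phi=\sum_Sz_S(A-a_S)+\frac1{20}\sum_S\Bigl(g_S-\frac1f\Bigr).
\]
This starts at $0$ and is nonnegative, and offline moves raise it by at most $AR$ in total. During decay it changes at rate at most $B-\frac{\ln2}{20}\cdot40B<0$. In step 4, we have $2^{\delta_S}-1\le\delta_S\le y(S)$, so $\sum_Sg_S$ rises by at most
\[
\sum_Sg_S\,y(S)=\sum_uy_u\sum_{S\ni u}g_S\le5Y.
\]
By \eqref{eq:learn}, $\Phi$ then falls by at least $Y/4$. So the values $Y$ of all learning steps sum to at most $4AR$. The expected number of additions to $\mathcal R$ is at most the total rise of $\sum_Sg_S$. Together with \eqref{eq:patch}, the expected number of additions is at most $21\cdot4AR=O(R\log f)$.

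\emph{Time.} Step 2, each trial, and step 4 touch $O(f|X|)$ element-set pairs. Decay is implicit. A priority queue holds, for each positive score, the next moment at which it reaches an integer or its sampling threshold. The sum in step 1 and the family $\mathcal R$ change during decay only at these events. Raising a score by at most $1$ creates $O(1)$ future events, which we charge to that raise.
\end{proof}

\section{Computing the Targets}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
For matching, run a second copy of $\A$ on the whole graph, and let $a^t$ be the size of its solution. Set $V^t=\lceil\beta a^t\rceil$. The offline algorithm meets these targets, and Theorem~\ref{thm:pack} gives size at least $(1-\eps)\alpha^2\beta\opt^t$. There are deterministic algorithms for general graphs with $\alpha=1-\eps$ and $\tau=O(\sqrt m/\eps^2)$ \cite{GP13}, and with $\alpha=1/2-\eps$ and $\tau=\poly(\eps^{-1}\log n)$ \cite{BHN16}. Part 1 follows by rescaling $\eps$.

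For spanning trees, \cite{HLT01} maintains $\opt^t$ exactly, and we set $B^t=\beta\opt^t$ whenever the graph is connected.

For set cover, we use \cite[Theorem 1.1]{BKS23}. It deterministically maintains a $2$-approximation of a covering LP with $N$ nonzeros, under $t$ updates that lower right-hand sides, in total time $\tilde O(N+t)$. Let $b=\lceil n^\delta\rceil$, and keep the elements in groups $0,\dots,\lceil1/\delta\rceil$. At step $t$, take the largest index $i$ such that $b^i$ divides $t$. Merge the present elements of groups $0,\dots,i$, and any new element, into group $i$, and restart the LP algorithm on it. Group $i$ has at most $b^{i+1}$ elements, so the amortized time is $\tilde O(fb)$.

To delete an element, lower its right-hand side to $1/(nC)$. Deleted elements then add at most $1\le\opt^t$ to the optimum of their group. So the sum $\hat B$ of the groups' values satisfies $\opt^t\le\hat B\le O(1/\delta)\opt^t$. Apply Theorem~\ref{thm:sc} with $B^t=\min\{\beta\hat B,mC\}$.
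\end{proof}

\appendix

\section{Lower Bound}

In the Orthogonal Vectors problem, we are given sets $\mathcal X,\mathcal Y\subseteq\{0,1\}^d$ of $M$ vectors each, with $d=\lceil\log^2M\rceil$. We must decide whether some $a\in\mathcal X$ and $b\in\mathcal Y$ are orthogonal. The conjecture states that no bounded-error algorithm does so in time $M^{2-\Omega(1)}$. It follows from the randomized Strong Exponential Time Hypothesis \cite{Wil05}.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The variables are $x_1,\dots,x_d,g_0,g_1$. Each $a\in\mathcal X$ gives the covering constraint $g_0+g_1+\langle a,x\rangle\ge1$, so $N=O(Md)$. Each variable $v$ has one packing constraint $p_vv\le1$. The variable is \emph{open} if $p_v=1$ and \emph{closed} if $p_v=8(d+2)$. Even with the permitted violation, the closed variables sum to at most $1/4$. One of $g_0,g_1$ will always be open, so a feasible point can be maintained in constant time.

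A \emph{round} runs a fresh copy of the algorithm on a list $\mathcal Y'\subseteq\mathcal Y$. For each $b\in\mathcal Y'$, first open the $x_i$ with $b_i=1$, and then close the other $x_i$. (The initial body is already in this state for the first $b$.) Next perform $\lceil8\rho d\rceil$ \emph{swaps}, each of which opens the closed $g_j$ and then closes the other one. This sequence does not depend on the random choices of the copy.

Call $b$ \emph{cleared} if, just before one of its swaps, the open $g_j$ is less than $1/2$. Every covering constraint then contains an open $x_i$, so $b$ is orthogonal to no $a\in\mathcal X$. If $b$ is not cleared, each swap forces movement at least $1/4$, for a total of at least $2\rho d$.

Suppose that there is no orthogonal pair. Then the offline algorithm can use $x=b$ and $g_0=g_1=0$, with total movement at most $d|\mathcal Y'|$. So at most half of $\mathcal Y'$ remains uncleared in expectation. Start with $\mathcal Y'=\mathcal Y$ and run $\lceil\log_2M\rceil+2$ rounds, each on the vectors not yet cleared. With probability at least $3/4$, all vectors are cleared. If an orthogonal pair exists, some vector is never cleared. This decides the instance in time $O(\rho\tau Md\log M)$, which is $M^{2-\Omega(1)}$ if $\rho\tau\le N^{1-\delta}$.
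\end{proof}

\end{document}
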